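# Evaluation Complexity of Uniform Simulation for Extremes of Rough Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many point evaluations of unknown $\beta$-Hölder mean and standard deviation functions, $0<\beta\le1$, are needed to estimate with relative error $\varepsilon$ the probability that a Gaussian field on $[0,1]^d$ exceeds a level $b$. The correlation is known and stationary, with spectral density of order $(1+|\omega|)^{-d-\alpha}$, $0<\alpha<2$. We determine the worst-case number of evaluations up to logarithmic factors, jointly in large $b$ and small $\varepsilon$. The lower bound holds for all adaptive randomized algorithms, and a multilevel importance sampling algorithm attains it. At a fixed high level, the optimal exponent of $1/\varepsilon$ is
$$\max\Big\{\frac{2d}{2\beta+d},\ \frac{\alpha d}{\beta(\alpha+d)},\ \frac d\beta-\frac{2d}\alpha\Big\}.$$
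In particular, the Monte Carlo cost $O(\varepsilon^{-2})$ is unattainable when $d/\beta-2d/\alpha>2$. For $\beta<\alpha/2$, neither adaptation nor randomization alone improves on the exponent $d/\beta$ of a fixed lattice.

## 1. Introduction

Let $f$ be a continuous Gaussian random field on $T=[0,1]^d$, centered and with unit variance. The quantity of interest is
$$w_{\sigma,\mu}(b)=P\Big(\sup_{t\in T}\{\sigma(t)f(t)+\mu(t)\}>b\Big)$$
for large $b$. The law of $f$ is known. The functions $\sigma$ and $\mu$ are $\beta$-Hölder with values in given ranges, and anything more about them must be learned by evaluating them.

Asymptotic approximations of such probabilities are treated in [2, 19]. Adler, Blanchet and Liu [1] gave importance sampling algorithms of polynomial cost. Li and Liu [15] obtained a cost bounded in $b$ for a specified model, under conditions on the shape of $\sigma$ and $\mu$. Their accounting treats an integral of the marginal tail probabilities as available.

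Li and Xu [16] observed that $\sigma$ and $\mu$ may be unspecified and expensive to compute, and designed one scheme that is accurate over a whole Hölder class. Up to arbitrarily small changes in the exponents, it evaluates the two functions at
$$b^{(2d/\beta^*)(3d/\beta^*+2)}\,\varepsilon^{-2d/\beta^*}\tag{1}$$
lattice points. Here $\beta^*$ is the smaller of $\beta$ and the Hölder exponent of the correlation function.

We ask how far (1) can be reduced by any method with the same uniform accuracy. The lower bounds in [1] for smooth fields and in [4] for Brownian motion concern the bias of a maximum over a deterministic grid, so they do not restrict general algorithms. For Brownian motion, [6, 20] give upper bounds on the error caused by interpolating a boundary.

The closest complexity results concern other functionals. For integration of Hölder functions, randomization lowers the exponent of $1/\varepsilon$ from $d/\beta$ to $2d/(2\beta+d)$, while for optimization it does not help [3, 18]. Holzmüller and Bach [13] found both behaviors in the estimation of log-partition functions.

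For the rough stationary fields described in the abstract, we answer the question up to logarithmic factors. The answer is a sum of four terms. Two correspond to optimization and integration. The other two depend on the roughness of $f$ and, to our knowledge, have no counterpart in earlier work. They arise because a narrow perturbation of $\sigma$ or $\mu$ can have much more influence than its volume suggests. The lower bound also applies to total computational cost. The matching upper bound counts evaluations, and the remaining arithmetic is only shown to be polynomial.

Section 2 defines the complexity criteria and treats deterministic and nonadaptive methods. Section 3 contains the general lower bound and the algorithm. Section 4 gives an example, and Section 5 gives the proofs.

## 2. Complexity Criteria

### 2.1 Uniform accuracy and the number of evaluations

We write $|\cdot|$ for the maximum norm and $B(t,\ell)=\{s:|s-t|\le\ell\}$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$. The first condition below defines the class $\mathcal C$ of [16].

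**C1.** For all $s,t\in T$, we have $\mu(t)\in[\mu_l,\mu_u]$, $\sigma(t)\in[\sigma_l,\sigma_u]$ and
$$|\sigma(s)-\sigma(t)|+|\mu(s)-\mu(t)|\le\kappa_H|s-t|^\beta .$$
Here $\sigma_l,\kappa_H>0$, $0<\beta\le1$, and at least one of the two intervals has positive length.

**C2.** The field $f$ is the restriction of a stationary field on $\mathbb R^d$ with correlation $r(t)=\int e^{i\langle t,\omega\rangle}\hat r(\omega)\,d\omega$. For some $\alpha\in(0,2)$ and $\kappa\ge1$,
$$\kappa^{-1}(1+|\omega|)^{-d-\alpha}\le\hat r(\omega)\le\kappa(1+|\omega|)^{-d-\alpha}.$$

Condition C2 covers the Matérn fields of smoothness $\alpha/2<1$, including the Ornstein–Uhlenbeck process.

An *evaluation* at $t$ returns $(\sigma(t),\mu(t))$. An algorithm with output $Z$ is *uniformly $\varepsilon$-accurate* if
$$P\big(|Z/w_{\sigma,\mu}(b)-1|\le\varepsilon\big)\ge3/4\quad\text{for every }(\sigma,\mu)\in\mathcal C.\tag{2}$$
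This is the guarantee of Corollary 1 of [16] with $\delta=1/4$. Taking the median of $O(\log(1/\delta))$ runs gives confidence $1-\delta$.

**Definition 1 (Evaluation complexity).** Let $n^{\rm ran}(\varepsilon,b)$ be the least $n$ such that some randomized algorithm satisfies (2) with at most $n$ evaluations. Each point may depend on the previous answers, and other computations are unrestricted. Define $n^{\rm det}(\varepsilon,b)$ in the same way for deterministic adaptive algorithms. Define $n^{\rm non}(\varepsilon,b)$ for randomized algorithms that choose all points before seeing any answer.

Throughout the paper,
$$p=\frac d\beta,\qquad q=\frac{2d}\alpha,\qquad \lambda=\log\frac b\varepsilon,\qquad L=\begin{cases}b,&\sigma_l<\sigma_u,\\1,&\sigma_l=\sigma_u.\end{cases}$$
All results hold for $b\ge b_0$ and $0<\varepsilon\le\varepsilon_0$. The positive constants $b_0,\varepsilon_0,c,C$ depend only on $d$, the parameters in C1 and the law of $f$.

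It is convenient to use the *boundary* $u=(b-\mu)/\sigma$. For $S\subset T$, put
$$W_S(u)=P\big(\sup_S(f-u)>0\big).$$
We write $W=W_T$, so that $w_{\sigma,\mu}(b)=W(u)$. For the lattice $T_N=\{0,1/N,\dots,1\}^d$, we write $W_N=W_{T_N}$. Under C1 there is a constant $\kappa_1$ such that
$$b/\kappa_1\le u\le\kappa_1b,\qquad|u(s)-u(t)|\le\kappa_1L|s-t|^\beta.\tag{3}$$

### 2.2 Deterministic and nonadaptive methods

We first reduce the lattice size in Theorem 1 of [16].

**Proposition 1.** *Under C1 and C2, let*
$$N_1(\varepsilon,b)=C\max\big\{(Lb/\varepsilon)^{1/\beta},\ (\lambda b^2/\varepsilon^2)^{1/\alpha}\big\}$$
*with $C$ sufficiently large. If $N\ge N_1(\varepsilon,b)$, then $(1-\varepsilon)W(u)\le W_N(u)\le W(u)$ for every pair in $\mathcal C$.*

For $\beta<\alpha/2$, this lattice has order $(Lb/\varepsilon)^p$ points. By the next theorem, neither another fixed design nor a random design chosen in advance can then do better.

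**Theorem 1.** *Assume C1.*

*(i) For every continuous centered Gaussian field with unit variance, all three complexities are at most $C(Lb/\varepsilon)^p$.*

*(ii) Under C2, $n^{\rm det}(\varepsilon,b)\ge c(Lb/\varepsilon)^p$. If also $\beta<\alpha/2$, then $n^{\rm non}(\varepsilon,b)\ge c(Lb/\varepsilon)^p$.*

*(iii) If $f(t)=f(0)$ for all $t$, then $n^{\rm ran}(\varepsilon,b)\ge c(Lb/\varepsilon)^p$.*

The field in (iii) satisfies the assumptions of [16]. Thus $(Lb/\varepsilon)^p$ is the exact worst-case order under those assumptions alone, and any further saving must exploit the fluctuations of $f$.

## 3. Adaptive Randomized Estimation

### 3.1 Lower bound

Define
$$\Lambda(\varepsilon,b)=(Lb)^p+\Big(\frac{Lb}\varepsilon\Big)^{\frac{2p}{2+p}}+L^p\Big(\frac b\varepsilon\Big)^{\frac{2p}{2+q}}+L^p\Big(\frac b\varepsilon\Big)^{p-q}.\tag{4}$$

**Theorem 2.** *Under C1 and C2, $\;n^{\rm ran}(\varepsilon,b)\ge c\,\lambda^{-p(1+2q)}\Lambda(\varepsilon,b)$.*

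We describe informally where the terms come from. The Hölder condition allows the boundary to have a dip of depth $\eta$ and width about $(\eta/L)^{1/\beta}$. One dip of depth slightly more than $1/b$ can double the probability, and searching for it gives the first term. Estimating the average of many shallower dips gives the second.

The field stays within $\eta$ of its maximum over a distance of about $\eta^{2/\alpha}$. If the dips are narrower than this, one dip in a block of side $\eta^{2/\alpha}$ has nearly the effect of lowering the whole block. Estimating the proportion of blocks that contain a dip gives the third term. Deciding whether all blocks or none contain one gives the fourth.

### 3.2 An algorithm attaining the bound

The algorithm combines the sampler of [1], multilevel Monte Carlo [9, 12] and branch and bound for Hölder functions, in the spirit of [21]. Refining individual samples within a multilevel estimator is also a known idea; see [11].

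**Levels.** Fix a large constant $K$. Let $N=\lceil N_1(\varepsilon/K,b)\rceil$ and $M=(N+1)^d$. Let $\mathcal D_j$ be the nested partitions of $T$ into dyadic cubes $D$ of side $2^{-j}$ and center $t_D$. Put
$$u_j=u(t_D)\ \text{ on }D\in\mathcal D_j,\qquad\eta_j=2\kappa_1L2^{-j\beta}.$$
By (3),
$$|u-u_i|\le\eta_i/2,\qquad|u_j-u_i|\le\eta_i/2\quad(j\ge i).\tag{5}$$
Let $j_0$ be the first level with $\eta_j\le1/b$, and $j_1$ the first with $\eta_j\le\varepsilon/(Kb)$.

**Change of measure.** Put
$$v=u_{j_0}-1/b,\qquad A=\{\max_{T_N}(f-v)>0\},\qquad Q=P(\cdot\mid A).$$
Following [1], draw $\tau\in T_N$ with probability proportional to $\bar\Phi(v(\tau))$, and then draw $f$ on $T_N$ given $f(\tau)>v(\tau)$. The resulting law has density $\mathcal N/\bar P$ with respect to $P$, where
$$\mathcal N=\#\{t\in T_N:f(t)>v(t)\},\qquad \bar P=\sum_{t\in T_N}\bar\Phi(v(t))\le MP(A).$$
Hence $\bar P/\mathcal N$ is unbiased for $P(A)$, with second moment at most $MP(A)^2$. Accepting a draw with probability $1/\mathcal N$ gives an exact sample from $Q$ after at most $M$ trials on average.

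**Smoothing.** Let $\Sigma$ be the covariance matrix of $f$ on $T_N$, which is invertible under C2. Define
$$\gamma=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1/2},\qquad\xi=\gamma\,\mathbf 1^\top\Sigma^{-1}f,\qquad Y_j=\max_{T_N}(f-u_j).$$
Integrating out $\xi$ replaces the indicator of $\{Y_j>0\}$ by
$$H_j=\frac{\Phi(X_j)}{\Phi(X_*)},\qquad\text{where}\quad X_j=\frac{Y_j}\gamma-\xi,\quad X_*=X_{j_0}+\frac1{\gamma b}.$$
This defines $H_j$ for $j\ge j_0$, and we set $H_{j_0-1}=0$.

> **Algorithm 1: refining one lattice path $f$ up to level $j$**
>
> Declare every cube of $\mathcal D_{j_0}$ active. For $i=j_0,\dots,j$:
> 1. Give each active $D\in\mathcal D_i$ the score $\max_{T_N\cap D}f-u(t_D)$, with $\max\emptyset=-\infty$.
> 2. Record the best score.
> 3. If $i<j$, retain the cubes whose score is within $\eta_i$ of the best, and declare their children active.
>
> *Output:* the recorded scores, which we will show to equal $Y_{j_0},\dots,Y_j$.

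> **Algorithm 2: estimating $w_{\sigma,\mu}(b)$**
>
> All values of $u$ are stored, so that no point is evaluated twice.
> 1. Evaluate $u$ at the centers of the cubes of $\mathcal D_{j_0}$.
> 2. Let $\hat P$ be the average of $\lceil KM/\varepsilon^2\rceil$ independent copies of $\bar P/\mathcal N$.
> 3. For $j=j_0,\dots,j_1$, draw $n_j=\lceil K\lambda(b\eta_j/\varepsilon)^2\rceil$ new independent paths from $Q$. Refine them up to level $j$, and let $\hat H_j$ be the average of $H_j-H_{j-1}$ over these paths.
>
> *Output:* $Z=\hat P\sum_{j=j_0}^{j_1}\hat H_j$.

The cost depends on how many cubes are retained. Call $t\in T_N$ an *$\eta$-maximizer* of a function if the value at $t$ is within $\eta$ of the maximum over $T_N$. The next bound holds under the rare-event conditioning and needs no regularity of the boundary.

**Proposition 2.** *Assume C1 and C2. Let $\tilde u$ be any deterministic function on $T_N$, and let $0<\eta\le1/b$. Under $Q$, the expected number of cubes of $\mathcal D_i$ containing an $\eta$-maximizer of $f-\tilde u$ is at most*
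$$C\big\{1+2^{id}(\eta\log(1/\eta))^q\big\}.$$

Near-maximizers of driftless Brownian motion are counted in [10]. Our argument is closer in spirit to the isolation lemma of [17].

**Theorem 3.** *Assume C1 and C2, and let $K$ be a sufficiently large constant. For every pair in $\mathcal C$, Algorithm 2 has relative error at most $\varepsilon$ with probability at least $7/8$, and uses at most $C\lambda^{2+q}\Lambda(\varepsilon,b)$ evaluations on average. Consequently,*
$$n^{\rm ran}(\varepsilon,b)\le C\lambda^{2+q}\Lambda(\varepsilon,b).$$
*The expected number of other operations is polynomial in $b/\varepsilon$, when real arithmetic, uniform random numbers and values of $r$, $\Phi$ and $\Phi^{-1}$ have unit cost.*

**Corollary 1.** *Assume C1 and C2. For fixed $b\ge b_0$, we have $n^{\rm ran}(\varepsilon,b)=\varepsilon^{-\nu+o(1)}$ as $\varepsilon\to0$, where*
$$\nu=\begin{cases}\dfrac{2d}{2\beta+d},&\beta\ge\dfrac\alpha2,\\[3mm]\dfrac{\alpha d}{\beta(\alpha+d)},&\dfrac{\alpha d}{2(\alpha+d)}\le\beta\le\dfrac\alpha2,\\[3mm]\dfrac d\beta-\dfrac{2d}\alpha,&\beta\le\dfrac{\alpha d}{2(\alpha+d)}.\end{cases}$$
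*For fixed $\varepsilon\le\varepsilon_0$, we have $n^{\rm ran}(\varepsilon,b)=(Lb)^{d/\beta+o(1)}$ as $b\to\infty$.*

**Remark 1.** Once evaluations are charged, no uniformly accurate scheme has cost bounded in $b$. Moreover, $\nu>2$ exactly when $d/\beta-2d/\alpha>2$. In that range, even at a fixed $b\ge b_0$, no unbiased estimator has both its relative variance and its expected number of evaluations bounded over $\mathcal C$. Otherwise, averaging $O(\varepsilon^{-2})$ copies and stopping unusually long runs would contradict the corollary.

**Remark 2.** We do not determine the logarithmic factors, the order of $n^{\rm non}$ for $\beta\ge\alpha/2$, or the optimal arithmetic cost. Differentiable fields are not covered by Theorems 2 and 3.

## 4. An Example

Take $d=1$ and $r(t)=e^{-|t|}$, the correlation used in Examples 3–5 of [16]. Then C2 holds with $\alpha=1$, and the transitions occur at $\beta=1/2$ and $\beta=1/4$. As $\beta$ decreases, the exponent $\nu$ is successively $2/(2\beta+1)$, $1/(2\beta)$ and $1/\beta-2$.

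The table compares the numbers of evaluations over the full class $\mathcal C$ when $\sigma_l<\sigma_u$. Its entries follow from (1), Theorem 1 and (4).

| $\beta$ | Lattice of [16] | Best deterministic | Best randomized, up to logarithms |
|---|---|---|---|
| $1$ | $b^{10}\varepsilon^{-2}$ | $b^2\varepsilon^{-1}$ | $b^2+b^{4/3}\varepsilon^{-2/3}$ |
| $1/3$ | $b^{66}\varepsilon^{-6}$ | $b^6\varepsilon^{-3}$ | $b^6+b^{9/2}\varepsilon^{-3/2}$ |
| $1/5$ | $b^{170}\varepsilon^{-10}$ | $b^{10}\varepsilon^{-5}$ | $b^{10}+b^8\varepsilon^{-3}$ |

In the last two rows, the deterministic order is also optimal among nonadaptive randomized methods.

## 5. Proofs of main results

Write $\theta=\varepsilon/b$, so that $\lambda=\log(1/\theta)$. The constants $c,C$ may change between occurrences. In each proof, $K$ is a large constant on which $c,C$ do not depend until it has been fixed. We then enlarge $b_0$ and reduce $\varepsilon_0\le1/2$ as needed. An output with relative error at most $\varepsilon$ estimates $\log W(u)$ to within $2\varepsilon$. The lemmas are proved in Section 5.1.

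**Gaussian facts.** Since $x\le\phi(x)/\bar\Phi(x)\le1+x^+$, for $x,s\ge0$ we have
$$\bar\Phi(x+s)\le e^{-xs}\bar\Phi(x),\qquad\bar\Phi(x-s)\le e^{(x+1)s}\bar\Phi(x).\tag{6}$$

For a continuous centered Gaussian field $X$ on a compact set, the Borell–TIS inequality states that
$$P(\sup X>E\sup X+y)\le\exp\{-y^2/(2\sup\operatorname{Var}X)\}.$$
Dudley's bound states that $E\sup X\le C\int_0^\infty\sqrt{\log N_X(\delta)}\,d\delta$, where $N_X$ is the covering number in the $L^2$ metric. See [2] for both.

Under C2, $E(f(s)-f(t))^2\le C|s-t|^\alpha$, $r(t)<1$ for $t\ne0$, and $r_*:=\sup_{|t|\ge1}r(t)<1$. The residual
$$g_t(s)=f(s)-r(s-t)f(t)$$
is independent of $f(t)$ and vanishes at $t$. Its increments have no larger variance than those of $f$. The two inequalities above therefore give
$$P\Big(\max_{B(t,\ell)}|g_t|>y\ell^{\alpha/2}\Big)\le Ce^{-cy^2},\qquad0<\ell\le1,\ y\ge0.\tag{7}$$

A smooth compactly supported function $\psi(t)=\int e^{i\langle t,\omega\rangle}\hat\psi(\omega)\,d\omega$ lies in the Cameron–Martin space, with $\|\psi\|^2=\int|\hat\psi|^2/\hat r$. There is an $N(0,\|\psi\|^2)$ variable $I(\psi)$, linear in $\psi$, such that $E[I(\psi)f(t)]=\psi(t)$ and, for measurable $F\ge0$,
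$$EF(f+\psi)=E\big[F(f)e^{I(\psi)-\|\psi\|^2/2}\big];\tag{8}$$
see [5]. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(s)=1$ for $|s|\le1$ and $\chi(s)=0$ for $|s|\ge2$. By C2 and a change of variables, for $0<R\le1$,
$$\|\chi((\cdot-t)/R)\|^2\le\kappa R^d\int|\hat\chi(\omega)|^2(1+|\omega|/R)^{d+\alpha}d\omega\le CR^{-\alpha}.\tag{9}$$

**Boundaries used in the lower bounds.** Let $x_0=(b-\mu_u)/\sigma_u$ and $J=[x_0,x_0+c_0]$. Call $u:T\to J$ *admissible* if $|u(s)-u(t)|\le c_0L|s-t|^\beta$.

For a small constant $c_0$, every admissible boundary comes from a pair in $\mathcal C$. If $\sigma_l<\sigma_u$, take $\mu=\mu_u$ and $\sigma=(b-\mu_u)/u$. Otherwise take $\sigma=\sigma_u$ and $\mu=b-\sigma_uu$. In both cases, an evaluation at $t$ reveals only $u(t)$.

For $0<\eta\le b^{-1/2}$, let $h$ be the smallest integer power of two that is at least $(C_1\eta/L)^{1/\beta}$. Divide $T$ into $h^{-d}\ge c(L/\eta)^p$ *cells* of side $h$. The *dip* of the cell with center $t$ is $2\eta\chi(4(\cdot-t)/h)$. It vanishes outside the open cell and equals $2\eta$ on the *core* $B(t,h/4)$.

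A sum of dips of distinct cells has increments at most $C\eta\min(1,|s-t|/h)$. This is at most $c_0L|s-t|^\beta$ once $C_1\ge1$ is fixed large enough. Subtracting such a sum from a constant $x'$ therefore gives an admissible boundary whenever $[x'-2\eta,x']\subset J$.

### Proof of Proposition 1

We need two estimates of a standard type. The density argument behind the first is known; see, for example, [7].

**Lemma 1.** *Let $f$ be any continuous centered Gaussian field with unit variance. Let $S$ be $T$ or a finite subset of $T$, and let $v$ be continuous on $S$ with $v\le U$, where $U\ge0$. Then $W_S(v-s)\le e^{(U+1)s}W_S(v)$ for all $s\ge0$.*

**Lemma 2.** *Assume C2. If $1\le x\le\kappa_1b$, $0<\ell\le b^{-2/\alpha}$ and $0\le y\le\ell^{-\alpha/2}$, then*
$$P\Big(\max_{B(t,\ell)}f>x,\ f(t)\le x-y\ell^{\alpha/2}\Big)\le Ce^{-cy^2}\bar\Phi(x).$$
*In particular,*
$$P\Big(\max_{B(t,b^{-2/\alpha})}f>x\Big)\le C\bar\Phi(x),\qquad\bar\Phi(x)\le W(x)\le Cb^q\bar\Phi(x).\tag{10}$$

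By Lemma 1, we can fix a small $c_1$ such that $\eta=c_1\theta$ satisfies $W_N(u-2\eta)\le(1+\varepsilon/2)W_N(u)$. If the constant in $N_1$ is large enough, then $\kappa_1LN^{-\beta}\le\eta$, and $y=\eta N^{\alpha/2}$ satisfies $y^2\ge K\lambda$.

Suppose that $f$ crosses $u$ on $T$, but $f\le u-2\eta$ on $T_N$. Then some $t\in T_N$ has $\max_{B(t,1/N)}f>u(t)-\eta$ and $f(t)\le u(t)-2\eta$. Since $\bar\Phi(u(t)-\eta)\le CW(u)$, Lemma 2 gives
$$W(u)\le(1+\varepsilon/2)W_N(u)+CN^de^{-cy^2}W(u).$$
For large $K$, we have $N^de^{-cy^2}=(y/\eta)^qe^{-cy^2}\le C\theta$. The last term above is thus at most $\varepsilon W(u)/2$ for large $b$. Together with $W_N(u)\le W(u)$, this proves the proposition. ∎

### Proof of Theorem 1

*Part (i).* By (3), evaluations on a lattice of $C(L/\eta)^p$ points give a step function $\bar u$ with $|\bar u-u|\le\eta$. Then $W(u+\eta)\le W(\bar u)\le W(u-\eta)$. For $\eta=\theta/K$, Lemma 1 shows that the output $W(\bar u)$ has relative error at most $\varepsilon$.

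*Part (ii), deterministic algorithms.* Call $t\in\mathbb R^d$ a *peak* if $f(t)>f(s)$ whenever $0<|s-t|\le1$. A peak in $T$ is the unique maximizer of $f$ on $T$.

**Lemma 3.** *Assume C2. For each $0<\eta\le1/b$ there is $x$, with $[x-2\eta,x+2\eta]\subset J$, such that every Borel set $D\subset T$ satisfies*
$$P\big(D\text{ contains a peak with height in }(x-\eta,x]\big)\ge c\,b\eta\operatorname{vol}(D)\,W(x).$$

Take $\eta=K\theta\le1/b$ and this $x$. Run the algorithm on the constant boundary $x$, and suppose it makes fewer than $h^{-d}/2$ evaluations. Obtain $u$ by subtracting the dip of every cell whose interior was not visited. The algorithm gives the same output on $u$.

The cores of these cells have total volume at least $2^{-d-1}$. A path with a peak in one of them, at a height in $(x-\eta,x]$, crosses $u$ but not $x$. Hence $W(u)\ge(1+cK\varepsilon)W(x)$. For large $K$, the two logarithms differ by more than $4\varepsilon$, which is a contradiction. So $n^{\rm det}\ge h^{-d}/2\ge c(L/\theta)^p$.

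*Part (ii), nonadaptive algorithms.* Let $\beta<\alpha/2$ and $\eta=K\theta\le1/b$. For $t\in T$, consider the admissible boundaries
$$u(s)=x_0+c_0\min\{1,L|s-t|^\beta\},\qquad\tilde u=\max\{u,x_0+\eta\}.$$
They agree outside $B(t,a)$, where $a=(\eta/(c_0L))^{1/\beta}$. Also $u(s)\ge x_0+c_0|s-t|^\beta$ on $T$.

Cover $T$ by the balls $B(t+\ell i,\ell/2)$, $i\in\mathbb Z^d$, with $\ell=b^{-2/\alpha}$. On the part of the $i$th ball lying in $T$, we have $u\ge x_0+c_0(\ell|i|/2)^\beta$. Since $b\ell^\beta\ge1$, (6) and (10) give
$$W(u)\le C\bar\Phi(x_0)\sum_ie^{-c|i|^\beta}\le C\bar\Phi(x_0).$$

Now consider the independent events
$$\{x_0<f(t)\le x_0+\eta/2\},\qquad\{|g_t(s)|\le c_0|s-t|^\beta/2\text{ for all }s\in B(t,1)\}.$$
If both occur, then $f(t)>u(t)$, while $f(s)\le x_0+\eta/2+c_0|s-t|^\beta/2\le\tilde u(s)$ on $T$. By (6), the first event has probability at least $cb\eta\bar\Phi(x_0)$.

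For the second, (7), the Borel–Cantelli lemma and $\beta<\alpha/2$ show that $g_t(s)/|s-t|^\beta$ extends continuously to $s=t$ almost surely. A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero [5]. The second event therefore has positive probability, which by stationarity does not depend on $t$. It follows that, for large $K$,
$$\log W(u)-\log W(\tilde u)\ge\frac{W(u)-W(\tilde u)}{W(u)}\ge cK\varepsilon>4\varepsilon.$$

Run the algorithm on both inputs with the same randomness. With probability at least $1/2$ both outputs are correct, and then they differ. So the design meets $B(t,a)$ with probability at least $1/2$. Integrating over $t\in T$ gives $n(2a)^d\ge1/2$, as required.

*Part (iii).* We use the first part of the following lemma. Its second part adapts Erdős's antichain argument [8] and is needed for Theorem 2.

**Lemma 4.** *Let $F:\{0,\dots,m\}^k\to\mathbb R$ increase by at least $\Delta>0$ whenever one coordinate changes from zero to a nonzero value. Suppose that a randomized algorithm asks at most $n$ questions of the form "is $z_j=i$?", with $i\ge1$. Suppose also that, for every $z$, it estimates $F(z)$ to within $2\varepsilon$ with probability at least $3/4$.*

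*(a) If $k\Delta>4\varepsilon$, then $n\ge m/2$.*

*(b) If $k\ge100$ and $\sqrt k\,\Delta\ge20\varepsilon$, then $n>km/256$.*

Here $W(u)=\bar\Phi(\min u)$. Take $\eta=K\theta$. By (6), subtracting any one dip from the constant $x_0+c_0$ increases $\log W$ by at least $2\eta x_0>4\varepsilon$. An evaluation can be simulated by asking whether one cell carries the dip. Lemma 4(a), with $k=1$ and $m=h^{-d}$, completes the proof. ∎

### Proof of Theorem 2

*Step 1: one deep dip.* Take $\eta=K(\log b)/b$ and $x=x_0+c_0$. If $u$ equals $x$ minus one dip, then (6) and (10) give
$$W(u)\ge\bar\Phi(x-2\eta)\ge e^{2\eta x_0}\bar\Phi(x)\ge c\,b^{cK-q}W(x).$$
For large $K$, Lemma 4(a) with $k=1$ yields
$$n^{\rm ran}\ge c(Lb/\log b)^p.\tag{11}$$

*Step 2: at most one dip in each block.* For $0<\eta\le1/b$, write
$$\ell_\eta=(\eta\log(1/\eta))^{2/\alpha}.$$
The next lemma says that raising a path by $2\eta$ on a ball of this radius costs only a constant factor in probability, up to a negligible error. It holds even within a rare event.

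**Lemma 5.** *Assume C2. Let $0<\eta\le1/b$, $\ell_\eta\le R\le1$ and $\psi=2\eta\chi((\cdot-t)/R)$. Let $A=\{\sup_S(f-v)>0\}$, with $S$ and $v$ as in Lemma 1 and $v\le\kappa_1b$. If $G\subset A$ and $G'$ are measurable sets of paths with $G+\psi\subset G'$, then*
$$P(G)\le CP(G')+e^{-\log^2(1/\eta)}P(A).$$

Fix $\eta\le1/b$ and take $x$ from Lemma 3. Let $R$ be the smallest integer power of two that is at least $\max(h,\ell_\eta)$. Divide $T$ into $k=(8R)^{-d}$ *blocks* of side $8R$. The central cube of side $2R$ in each block consists of $m=(2R/h)^d$ cells. For large $b$,
$$100\le k\le\min\{(L/\eta)^p,\eta^{-q}\},\qquad km\ge c(L/\eta)^p.\tag{12}$$

For $z\in\{0,\dots,m\}^k$, define $u_z$ as follows. Start from the constant $x+2\eta$. In each block $j$ with $z_j\ne0$, subtract the dip of the $z_j$th central cell. The boundary $u_z$ is admissible, and $u_z\ge x$.

We claim that $F(z)=\log W(u_z)$ satisfies the hypothesis of Lemma 4 with
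$$\Delta=\frac{c\,b\eta}{k\log^{2q}(1/\eta)}.\tag{13}$$

Suppose that $z_j=0$, and that $z'$ is obtained by adding the dip of a central cell of block $j$, with center $t$. The ball $B(t,2R)$ lies in that block. Consider
$$G'=\Big\{\max_{B(t,h/4)}f>x,\quad f\le x+2\eta\text{ on }T,\quad f\le x\text{ on }T\setminus B(t,2R)\Big\}.$$
On $G'$ the path crosses $u_{z'}$ but not $u_z$, whatever the other coordinates of $z$ are. Since $W(u_{z'})\le W(x)$,
$$F(z')-F(z)\ge P(G')/W(x).\tag{14}$$

To bound $P(G')$, put $\ell'=(\eta/\log(1/\eta))^{2/\alpha}$ and $a=\max(h/4,\ell')$. Then $a\le R$ and $a^d\ge ck^{-1}\log^{-2q}(1/\eta)$. Let $G_0$ be the event that $B(t,a)$ contains a peak with height in $(x-\eta,x]$, and let
$$G=G_0\cap\Big\{\max_{B(t,h/4)}f>x-2\eta\Big\}.$$
Lemma 3 gives $P(G_0)\ge cb\eta a^dW(x)$.

If $a=h/4$, then $G=G_0$. Otherwise, on $G_0\setminus G$ we have $\max_{B(t,\ell')}f>x-\eta$ and $f(t)\le x-2\eta$. Lemma 2 with $y=\log(1/\eta)$ then gives
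$$P(G_0\setminus G)\le Ce^{-c\log^2(1/\eta)}W(x).$$

On $G$ we have $f\le x$ throughout $T$, so $G+\psi\subset G'$ for the function $\psi$ in Lemma 5. Apply that lemma with $S=T$ and $v=x-\eta$. Since $W(x-\eta)\le CW(x)$ by Lemma 1, we obtain
$$P(G')\ge\big\{cb\eta a^d-Ce^{-c\log^2(1/\eta)}\big\}W(x).$$
The first term in braces is at least $c\eta^{1+2q}$, so the second is negligible for large $b$. With (14), this proves (13).

*Step 3: choice of the depth.* Put $\bar\theta=K\lambda^{2q}\theta$, which is less than one for large $b$. We choose $K$ so that (13) gives
$$\Delta\ge\frac{20\varepsilon\eta}{k\bar\theta}\qquad\text{for }\bar\theta\le\eta\le1/b.$$
An evaluation of $u_z$ can be simulated by one question about $z$. Lemma 4(a) thus applies throughout this range, and Lemma 4(b) applies if $\eta^2\ge k\bar\theta^2$. Using (12), we obtain the following three bounds.

| Depth $\eta$ | Part of Lemma 4 | Lower bound on $n^{\rm ran}$ |
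|---|---|---|
| $(\bar\theta^2L^p)^{1/(2+p)}$ | (b) | $c(L/\bar\theta)^{2p/(2+p)}$ |
| $\bar\theta^{2/(2+q)}$ | (b) | $cL^p\bar\theta^{-2p/(2+q)}$ |
| $\bar\theta$ | (a) | $cL^p\bar\theta^{q-p}$ |

Each depth is at least $\bar\theta$. If a depth exceeds $1/b$, the expression in its row is at most $c(L/\eta)^p\le c(Lb)^p$. In that case (11) gives the same bound, with an extra factor $\lambda^{-p}$.

Replacing $\bar\theta$ by $\theta$ increases each expression by a factor of at most $C\lambda^{2pq}$. These three bounds and (11) therefore prove the theorem. ∎

### Proof of Proposition 2

Put $\ell=\ell_\eta$. The balls $B(t,\ell)$, $t\in T\cap\ell\mathbb Z^d$, cover $T$. Define
$$G_t=A\cap\{B(t,\ell)\text{ contains an }\eta\text{-maximizer of }f-\tilde u\},$$
$$G_t'=A\cap\{\text{all maximizers of }f-\tilde u\text{ on }T_N\text{ lie in }B(t,2\ell)\}.$$

Add $\psi=2\eta\chi((\cdot-t)/\ell)$ to a path in $G_t$. The path remains in $A$. Its $\eta$-maximizer in $B(t,\ell)$ rises above the old maximum, while nothing changes outside $B(t,2\ell)$. Hence $G_t+\psi\subset G_t'$.

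No path belongs to more than $5^d$ of the sets $G_t'$. Dividing the inequality of Lemma 5 by $P(A)$ and summing over $t$ gives
$$\sum_tQ(G_t)\le C5^d+C\ell^{-d}e^{-\log^2(1/\eta)}\le C.$$
Each ball meets at most $C(1+2^{id}\ell^d)$ cubes of $\mathcal D_i$, and the result follows. ∎

### Proof of Theorem 3

*Step 1: correctness of Algorithm 1.* Let $t^*$ maximize $f-u_j$ on $T_N$. Its cube at level $j_0$ is active. Suppose its cube at a level $i<j$ is active. By (5), the score of this cube is at least
$$f(t^*)-u_i(t^*)\ge Y_j-\eta_i/2\ge Y_i-\eta_i.$$
No score at level $i$ exceeds $Y_i$, so the cube is retained. By induction, the best score at level $j$ is $Y_j$.

This holds for every $j$. Consequently, each cube retained at level $i$ contains an $\eta_i$-maximizer of $f-u_i$.

*Step 2: accuracy.* The variable $\xi$ is standard normal, and $E[\xi f(t)]=\gamma$ for $t\in T_N$. Since $\chi=1$ on $T$, we also have $1/\gamma=E[\xi I(\chi)]\le\|\chi\|\le C$.

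The variables $X_j$ and $X_*$ are functions of $f-\gamma\xi\mathbf 1$, which is independent of $\xi$. Moreover, $\{Y_j>0\}=\{\xi>-X_j\}$ and $A=\{\xi>-X_*\}$. Therefore
$$E^QH_j=\frac{E[H_j\Phi(X_*)]}{P(A)}=\frac{W_N(u_j)}{P(A)}.\tag{15}$$
By (5), $0\le u_j-v\le2/b$. It follows that $X_*-C/b\le X_j\le X_*$ and $0\le H_j\le1$. By Lemma 1, the ratio in (15) is at least $c$.

For $j>j_0$, we have $|X_j-X_{j-1}|\le C\eta_j$. On $A$, every $y$ between these two numbers satisfies $-\xi-C/b\le y\le X_*$. Thus
$$\frac{\phi(y)}{\Phi(X_*)}\le\frac{\phi(y)}{\Phi(y)}\le1+(-y)^+\le C+|\xi|,$$
and the mean value theorem gives $|H_j-H_{j-1}|\le C\eta_j(1+|\xi|)$.

By Jensen's inequality, $\exp(E^Q\xi^2/4)\le Ee^{\xi^2/4}/P(A)\le e^{Cb^2}$. Hence
$$E^Q(H_j-H_{j-1})^2\le Cb^2\eta_j^2.$$
This also holds for $j=j_0$, because $b\eta_{j_0}\ge1/2$.

There are at most $C\lambda$ levels. So $\sum_j\hat H_j$ has mean $W_N(u_{j_1})/P(A)\ge c$ and variance at most $C\varepsilon^2/K$. The relative variance of $\hat P$ is at most $\varepsilon^2/K$. Proposition 1 and Lemma 1 give $|W_N(u_{j_1})/W(u)-1|\le C\varepsilon/K$.

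For large $K$, Chebyshev's inequality shows that all three relative errors are at most $\varepsilon/4$ with probability at least $7/8$. On this event, $|Z/W(u)-1|\le\varepsilon$. We now fix $K$.

*Step 3: the number of evaluations.* Level $j_0$ uses $2^{j_0d}\le C(Lb)^p$ evaluations. Let $j_0\le i<j_1$, and write $\eta=\eta_i\in[c\theta,1/b]$. Because values are stored, level $i+1$ uses at most $2^{(i+1)d}\le C(L/\eta)^p$ evaluations in total.

On the other hand, the number of paths reaching that level is $\sum_{j>i}n_j\le C\lambda(\eta/\theta)^2$. By Step 1 and Proposition 2, each of them has on average at most $C\lambda^q\{1+(L/\eta)^p\eta^q\}$ active cubes there. The expected number of evaluations at level $i+1$ is therefore at most $C\lambda^{1+q}$ times
$$\min\Big\{\Big(\frac L\eta\Big)^p,\frac{\eta^2}{\theta^2}\Big\}+\Big(\frac L\eta\Big)^p\min\Big\{1,\frac{\eta^{2+q}}{\theta^2}\Big\}.\tag{16}$$

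The first minimum is bounded by the geometric mean of its entries with weights $2/(2+p)$ and $p/(2+p)$. This mean equals $(L/\theta)^{2p/(2+p)}$.

The second summand decreases for $\eta\ge\theta^{2/(2+q)}$, and it is a constant times a power of $\eta$ on $[c\theta,\theta^{2/(2+q)}]$. Its maximum is attained at an endpoint of this interval. It is therefore at most
$$CL^p\theta^{q-p}+L^p\theta^{-2p/(2+q)}.$$

Thus (16) is at most $C\Lambda$. Summing over the levels gives the expected cost $C\lambda^{2+q}\Lambda$. Stopping at eight times this bound adds at most $1/8$ to the failure probability, which proves the bound on $n^{\rm ran}$.

Finally, $M$, the number of cubes, the sample sizes and the expected number of rejections are all polynomial in $b/\varepsilon$. Hence so is the expected arithmetic cost. ∎

### Proof of Corollary 1

For fixed $b$, Theorems 2 and 3 give
$$\nu=\max\Big\{\frac{2p}{2+p},\ \frac{2p}{2+q},\ p-q\Big\}.$$
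The three entries are largest for $p\le q$, for $q\le p\le q+2$ and for $p\ge q+2$, respectively. These are the stated ranges of $\beta$. For fixed $\varepsilon$, the first term of (4) dominates. ∎

### 5.1 Proofs of supporting lemmas

**Proof of Lemma 1.** First let $S$ be finite, with nonsingular correlation matrix $(r_{tt'})$. The variable $\max_S(f-v)$ has density $\sum_t\phi(v(t)+y)\pi_t(y)$ at $y$, where
$$\pi_t(y)=P\big(f(t')-r_{tt'}f(t)\le v(t')-r_{tt'}v(t)+(1-r_{tt'})y\ \text{ for all }t'\ne t\big).$$
Each $\pi_t$ is nondecreasing, so $W_S(v+y)\ge\sum_t\bar\Phi(v(t)+y)\pi_t(y)$. For $y\le0$, the density is therefore at most $(U+1)W_S(v+y)$. Integrating the logarithmic derivative of $W_S(v+y)$ over $[-s,0]$ gives the claim.

For a singular matrix, replace $f$ by $\sqrt{1-\delta}f+\sqrt\delta\,\zeta$, where $\zeta$ is an independent standard normal vector. Let $\delta\to0$, noting that $\max_S(f-v)$ has no atoms. For $S=T$, use increasing finite sets with dense union. ∎

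**Proof of Lemma 2.** Put $V=\ell^{-\alpha/2}\max_{B(t,\ell)}|g_t|$. For large $b$, we have $0\le r\le1$ on $B(0,\ell)$, and hence
$$\max_{B(t,\ell)}f\le f(t)^++\ell^{\alpha/2}V.$$
On the event in question, $f(t)^+\le x-y\ell^{\alpha/2}$, so $V>y$. Since $\ell^{\alpha/2}\le1/b$, we also have either $f(t)>x-V/b$ or $V>bx$. By independence, (6) and (7), the probability is at most
$$\bar\Phi(x)E[e^{CV};V>y]+P(V>\max\{y,bx\})\le Ce^{-cy^2}\bar\Phi(x).$$
Taking $y=0$ and adding $P(f(t)>x)$ gives the first bound in (10). Covering $T$ by $Cb^q$ such balls gives the upper bound on $W(x)$, and the lower bound is immediate. ∎

**Proof of Lemma 3.** By stationarity, the expected number of peaks in a Borel set $D$ with height above $x$ equals $\operatorname{vol}(D)\rho(x)$, for a nonincreasing function $\rho$. Since $T$ contains at most one peak, $\rho(x)\le W(x)$. For the same reason, the probability in the lemma equals $\operatorname{vol}(D)\{\rho(x-\eta)-\rho(x)\}$.

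We first show that $\rho(x)\ge cW(x)$ for large $x$. Put $n=d2^{d+2}$. The cube $[0,2n]^d$ contains $n^d$ unit cubes at mutual distance at least one. Apply the Borell–TIS inequality to $f(s)+f(t)$ on the product of two of them. The probability that $f$ exceeds $x$ on both is at most
$$\exp\{-(2x-C)^2/(4+4r_*)\}=o(\bar\Phi(x)).$$
By Bonferroni's inequality, $f$ exceeds $x$ on $[0,2n]^d$ with probability at least $n^dW(x)/2$ for large $x$.

A continuous Gaussian field on a compact metric space, with $\operatorname{Var}(f(s)-f(t))>0$ for $s\ne t$, almost surely has a unique maximizer [14, Lemma 2.6]. The maximizer on $[0,2n]^d$ is thus either a peak or within distance one of the boundary. The latter region is covered by $2d(2n)^{d-1}=n^d/4$ unit cubes. Therefore
$$\tfrac12n^dW(x)\le(2n)^d\rho(x)+\tfrac14n^dW(x),$$
which proves $\rho(x)\ge cW(x)$.

By (6) and (10), $\log\rho$ decreases by at least $c_0x_0/4-C\log b\ge cb$ between $x_0+c_0/4$ and $x_0+c_0/2$. Cover this interval by at most $c_0/\eta$ consecutive intervals of length $\eta$. On one of them, say $[x-\eta,x]$, the decrease is at least $cb\eta$. Then
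$$\rho(x-\eta)-\rho(x)\ge cb\eta\rho(x)\ge cb\eta W(x).$$
For large $b$, we also have $[x-2\eta,x+2\eta]\subset J$. ∎

**Proof of Lemma 4.** For (a), run the algorithm with the same randomness on $0$ and on an independent uniform $z\in\{1,\dots,m\}^k$. The two runs differ only if a question asked on input $0$ has a positive answer for $z$. This has probability at most $n/m$. Both runs are correct with probability at least $1/2$, and then their outputs differ, because $F(z)-F(0)>4\varepsilon$. Thus $n/m\ge1/2$.

For (b), suppose $n\le km/256$. Let $z_j=e_ji_j$, where the $e_j$ are fair bits, the $i_j$ are uniform on $\{1,\dots,m\}$, and all are independent. It suffices to show that every deterministic algorithm succeeds with probability less than $3/4$ under this distribution.

Call $j$ *found* if the question "is $z_j=i_j$?" is asked. Until that happens, the run agrees with the run in which $z_j$ is replaced by zero, and the latter is independent of $i_j$. The probability that $j$ is found within the first $\lfloor m/16\rfloor$ questions about it is therefore at most $1/16$. At most $k/16$ coordinates receive more than $m/16$ questions. So the expected number of found coordinates is at most $k/8$. By Markov's inequality, with probability at least $3/4$, the set $U$ of remaining coordinates has at least $k/2$ elements.

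Condition on all the $i_j$ and on the sequence of questions and answers. This determines $U$, the output and the bits outside $U$. The bits in $U$ remain independent and fair.

The assignments of these bits for which the output is correct contain no chain with more than $1+4\varepsilon/\Delta$ elements. They are therefore a union of at most that many antichains. By Sperner's theorem, an antichain in $\{0,1\}^l$ has at most $\binom l{\lfloor l/2\rfloor}\le2^l/\sqrt l$ elements. The success probability is thus at most
$$\frac14+\Big(1+\frac{4\varepsilon}\Delta\Big)\sqrt{\frac2k}\le\frac14+\frac{3\sqrt2}{10}<\frac34.\qquad∎$$

**Proof of Lemma 5.** Put $s=\log^2(1/\eta)$. By (9), $\|\psi\|^2\le C\eta^2R^{-\alpha}\le C/s$. Using (8), then $\psi\le2\eta\le2/b$, and then Lemma 1, we get
$$E[e^{sI(\psi)};A]=e^{s^2\|\psi\|^2/2}P(f+s\psi\in A)\le e^{Cs}W_S(v-2s/b)\le e^{C_2s}P(A)$$
for a constant $C_2$. By Markov's inequality,
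$$P\big(A\cap\{I(\psi)>C_2+1\}\big)\le e^{-s}P(A).$$
On the other hand, (8) applied to $-\psi$ gives
$$P(G')\ge P(f-\psi\in G)=E\big[e^{-I(\psi)-\|\psi\|^2/2};G\big]\ge c\,P\big(G\cap\{I(\psi)\le C_2+1\}\big).$$
Since $G\subset A$, the last two displays prove the lemma. ∎
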